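# The Exponential Cost of Defining Actual Cause by Unnested Counterfactuals over Causal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera-Ventura, Liu, Lorini and Rozplokhas interpret Lewisian counterfactuals over states made of a causal base and a valuation. They state that, in acyclic Boolean models, Halpern's actual cause is expressed by an unnested formula, which has two conditionals when the cause is a literal. We show that this is incorrect, and we determine how far it can be repaired by formulas that do not depend on the equations of the model. If the causal order is not given, no formula works. If the order of $n\ge4$ endogenous variables is given, unnested formulas do exist. However, saying that the first variable is an actual cause of the last takes between $2^{n-4}$ and $2^{n-1}-1$ conditionals, and saying that an intervention on the first changes the last takes exactly $2^{n-1}-1$. The lower bounds hold however large the antecedents and consequents are. With the order, auxiliary atoms and nesting depth two, $n$ conditionals suffice for either statement, and actual cause in general has a definition of polynomial length.

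## 1 Introduction

Formal accounts of causation use two kinds of conditional. Lewis' counterfactuals [10] inspect the most similar worlds in which the antecedent holds. Interventionist conditionals [6] replace some structural equations and solve the resulting system. Halpern's definition of actual cause [8] uses the second kind, and it is natural to ask whether the first would do.

Aguilera-Ventura, Liu, Lorini and Rozplokhas [1] propose an attractive setting for this question. A state consists of a set of propositional laws and a valuation. It counts as closer to actuality when it keeps more of the actual laws and more of the actual facts, both in the sense of inclusion. Nothing in this comparison refers to interventions. Their main conceptual result [1, Theorem 12] says that it nevertheless captures actual cause in acyclic models. For a single-literal cause, their formula consists of two unnested conditionals, and it does not depend on the equations.

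That theorem is false. It fails for some cause and effect in every acyclic model in which one endogenous variable can influence another, given the actual exogenous values (Proposition 1). Moreover, no replacement formula, of any nesting depth, works without being told the causal order (Proposition 2).

We therefore supply the order, which can be read as the order of time, and ask how many conditionals a correct definition needs. For $n\ge4$ ordered endogenous variables, we obtain the following bounds.

| Property of the first and last variables | Unnested | Nesting depth two |
|---|---|---|
| Intervening on the first changes the last | exactly $2^{n-1}-1$ | at most $n$ |
| The first is an actual cause of the last | between $2^{n-4}$ and $2^{n-1}-1$ | at most $n$ |

The two lower bounds are our main results (Theorems 1 and 2). They use no complexity-theoretic assumption, and they allow antecedents and consequents of any size, with any number of auxiliary atoms. The upper bound $2^{n-1}-1$ is obtained by reading the truth tables of the equations one row at a time. So this brute-force method is optimal for interventions, and within a factor of eight of optimal for actual cause. The exponential bound also holds for the original and updated Halpern–Pearl definitions.

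Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 explains why the formula of [1] fails. Section 5 gives the bounds for unnested formulas, and Section 6 gives the short nested definitions. The main text explains the ideas, and the appendices contain the complete proofs.

## 2 Related Work

The closest work is [1], which builds on the causal bases of Lorini [12] and of de Lima and Lorini [3]. We keep its language and semantics unchanged. Its PSPACE-completeness theorem for model checking is not affected by our counterexamples.

Galles and Pearl [6] and Halpern [7] relate acyclic causal models to similarity structures, and Halpern and Pass [9] define actual cause in such structures. In those works similarity is chosen to agree with interventions, so an interventionist conditional is a single counterfactual. Our bounds concern the particular relation of [1], which does not see which variable an equation is meant to determine. The two ways in which it goes wrong are old difficulties for similarity accounts: it may rewrite the past, and it may arrange for the future to match actuality. See Fine [5] and Lewis [11].

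Eiter and Gottlob [4] study the complexity of evaluating nested counterfactuals over knowledge bases, including nesting in the premise. We measure the size of definitions instead. Counting modal operators is an established measure of succinctness [2], but we know of no earlier bound of this kind for the conditionals of [1].

We borrow three techniques. Counting alternations along a monotone chain goes back to Markov [13]. Theorem 2 uses the standard second-moment estimate for pairwise independent bits. Section 6 pairs each auxiliary atom with a twin so that a conditional can quantify over truth values, as in the PSPACE-hardness proof of [1].

## 3 Formal Framework

### 3.1 Semantics and Language

Fix a countably infinite set of atoms. The first two definitions are those of [1].

**Definition 1 (State, similarity).** A *state* is a pair $S=(C,V)$, where $C$ is a set of propositional formulas and $V$ is a valuation (a set of atoms) satisfying them. A state $(H',W')$ is *at least as close* to $S$ as $(H,W)$ if
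$$C\cap H\subseteq C\cap H'\qquad\text{and}\qquad V\Delta W'\subseteq V\Delta W,$$
where $\Delta$ is symmetric difference. It is *strictly closer* if moreover one of the inclusions is strict.

We write $C[W]$ for the set of members of $C$ that are true in $W$.

**Definition 2 (Language).** Formulas are built from atoms, $\top$ and expressions $\triangle\omega$, with $\omega$ propositional, by Boolean connectives and the conditional $\mathrel{\Box\!\!\to}$. At $S=(C,V)$, atoms are evaluated in $V$, and $\triangle\omega$ holds iff $\omega\in C$. A *closest $\varphi$-state* is a state satisfying $\varphi$ such that no state satisfying $\varphi$ is strictly closer to $S$. The formula $\varphi\mathrel{\Box\!\!\to}\psi$ holds iff every closest $\varphi$-state satisfies $\psi$.

As in [1, Theorem 12], conditionals range over all states. We mostly use the dual $\varphi\mathrel{\Diamond\!\!\to}\psi$, which says that some closest $\varphi$-state satisfies $\psi$. Each conditional can be replaced by one of the other kind.

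The *depth* of a formula is its nesting depth of conditionals, and *unnested* means depth at most one. Its *number of conditionals* counts distinct conditional subformulas. A formula *quotes* $\omega$ if $\triangle\omega$ occurs in it.

### 3.2 Ordered Equational States

**Definition 3 (Signature).** A *signature* $\sigma=(U,x_1,\dots,x_n,V)$ consists of a finite set $U$ of exogenous atoms, a list of distinct endogenous atoms outside $U$, and a finite valuation $V$. The class $\mathbf K(\sigma)$ contains the states $(\{\epsilon_1,\dots,\epsilon_n\},V)$ in which

- $\epsilon_j$ is an equation $x_j\leftrightarrow\omega_j$, with $\omega_j$ over $U\cup\{x_1,\dots,x_{j-1}\}$, and
- every atom of $U$ occurs in some equation.

Every finite acyclic equational state of [1] belongs to such a class.

It is convenient to record changes rather than truth values. Let $\ell_j$ be the literal on $x_j$ that is false in $V$. We say that $x_j$ is *flipped* where $\ell_j$ holds. The *pattern* of a valuation is the vector $y\in\{0,1\}^n$ with $y_j=1$ iff $x_j$ is flipped. Vectors are ordered coordinatewise by $\le$. Let $V_y$ be the valuation with pattern $y$ that agrees with $V$ on all other atoms. Let $\eta$ be the conjunction of the literals over $U$ that are true in $V$.

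A state of $\mathbf K(\sigma)$ determines functions $f_j:\{0,1\}^{j-1}\to\{0,1\}$, as follows. A valuation that satisfies $\eta$ and has pattern $y$ satisfies $\epsilon_j$ iff
$$y_j=f_j(y_{<j}).$$
Since $V$ satisfies the equations, $f_j(0,\dots,0)=0$.

### 3.3 Actual Cause and Definability

An *intervention* replaces the equations of some endogenous variables by constant ones. Its *outcome* is the unique pattern that solves the new system under $\eta$. On acyclic states, the definition used in [1], which is Halpern's modified definition [8], reads as follows.

**Definition 4 (Actual cause).** Let $\lambda$ be a conjunction of literals on distinct endogenous variables, and let $\omega$ be a propositional formula over $U\cup\{x_1,\dots,x_n\}$. Then $\lambda$ is a *but-condition* for $\omega$ if there is an intervention, with outcome $y$, such that

- it sets the variables of $\lambda$ to some values,
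- it holds some set of other variables at their actual values, and
- $V_y\models\neg\omega$.

The term $\lambda$ is an *actual cause* of $\omega$ if $\lambda\wedge\omega$ is true, $\lambda$ is a but-condition for $\omega$, and no proper subconjunction of $\lambda$ is one.

**Lemma 1.** *Let $L$ be the set of indices of the variables of $\lambda$. Then $\lambda$ is a but-condition for $\omega$ iff some pattern $y$ satisfies $V_y\models\neg\omega$ and $y_j\le f_j(y_{<j})$ for all $j\notin L$.*

For $n\ge2$, we focus on two properties of a state in $\mathbf K(\sigma)$.

- $\mathsf{Cause}$: the literal $\neg\ell_1$ is an actual cause of $\neg\ell_n$.
- $\mathsf{Dep}$: the intervention that only flips $x_1$ has an outcome in which $x_n$ is flipped.

If $y_1=0$ and $y_j\le f_j(y_{<j})$ for all $j\ge2$, then $y=0$. So Lemma 1 and the definition of an outcome give
$$\mathsf{Cause}\iff\exists y\ \big(y_1=y_n=1\text{ and }y_j\le f_j(y_{<j})\text{ for all }j\ge2\big),\tag{1}$$
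$$\mathsf{Dep}\iff\exists y\ \big(y_1=y_n=1\text{ and }y_j= f_j(y_{<j})\text{ for all }j\ge2\big).\tag{2}$$

**Definition 5 (Definability).** A formula *defines* a property on a class of states if it holds at exactly those states of the class that have the property.

A definition on $\mathbf K(\sigma)$ may thus depend on the variables, their order and their actual values. It may quote any formulas, but it cannot be chosen after seeing the equations. The formula of [1] meets this requirement. Without some such requirement, $\top$ or $\bot$ would always be a correct definition.

## 4 Why the Two-Conditional Definition Fails

For a literal $\lambda$ with complement $\overline\lambda$, the formula of [1, Theorem 12] is
$$\Phi(\lambda,\omega)=\lambda\wedge\big((\overline\lambda\wedge\eta)\mathrel{\Diamond\!\!\to}\neg\omega\big)\wedge(\eta\mathrel{\Box\!\!\to}\omega).$$
The last conjunct just says that $\omega$ is true, since every closest $\eta$-state has valuation $V$.

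**Example 1 (Backtracking).** Take the equations $x_1\leftrightarrow u$ and $x_2\leftrightarrow x_1$, with $V=\emptyset$. The state $(\{\epsilon_2\},\{x_1,x_2\})$ is a closest $(x_2\wedge\neg u)$-state, because a competitor must keep $\epsilon_2$ and so must make $x_1$ true. Hence $\Phi(\neg x_2,\neg x_1)$ holds, although no intervention on $x_2$ affects $x_1$.

The error is in the right-to-left direction of [1, Lemma 11]. Its proof infers from acyclicity that a set $D$ of discarded equations has a member whose right-hand side avoids all atoms on which two valuations differ. In Example 1, $D=\{x_2\leftrightarrow x_1\}$ and the two valuations differ on $x_1$.

The failure does not depend on a special choice of model.

**Proposition 1.** *Let $S\in\mathbf K(\sigma)$, and suppose that $f_j$ is not constant. Then for some $i<j$, the formula $\Phi(\neg\ell_j,\neg\ell_i)$ holds at $S$, although $\neg\ell_j$ is not an actual cause of $\neg\ell_i$.*

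Forbidding changes to earlier variables does not solve the problem.

**Example 2 (Reconvergence).** Take $x_1\leftrightarrow u$, $x_2\leftrightarrow u$ and $x_3\leftrightarrow(x_1\wedge\neg x_2)$, with $V=\emptyset$. The state $(\{\epsilon_3\},\{x_1,x_2\})$ is a closest $(x_1\wedge\neg u)$-state, since flipping $x_2$ is the only way to keep both $\epsilon_3$ and $\neg x_3$. So $\Phi(\neg x_1,\neg x_2)$ holds, although $x_1$ has no influence on $x_2$.

The next result is our reason for including the order in the signature.

**Proposition 2.** *No formula, of any depth, defines "$\neg x$ is an actual cause of $\neg x'$" on the class of acyclic equational states with endogenous variables $x,x'$, no exogenous variables and empty valuation.*

The proof compares the bases $\{x\leftrightarrow\bot,\ x'\leftrightarrow x\}$ and $\{x'\leftrightarrow\bot,\ x\leftrightarrow x'\}$. A law equivalent to a literal has no effect on conditionals, because the valuation already accounts for the cost of changing that literal. Example 3 below gives a version for unnested formulas that has no constant equation.

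## 5 Unnested Definitions

### 5.1 Reading the Equations

Once the order is known, one conditional can read one row of a truth table. For $s\in\{0,1\}^{j-1}$, let $\widehat s$ be the conjunction of literals saying that the pattern begins with $s$. Put
$$\mathsf{Row}(s)=\Big(\eta\wedge\widehat s\wedge\big(\ell_j\to\textstyle\bigwedge_{i>j}\ell_i\big)\Big)\mathrel{\Diamond\!\!\to}\ell_j .$$
The antecedent makes a state that flips $x_j$ give up all agreement with the actual future. This removes the effect seen in Example 2.

**Lemma 2.** *For $S\in\mathbf K(\sigma)$ and $s\in\{0,1\}^{j-1}$, we have $S\models\mathsf{Row}(s)$ iff $f_j(s)=1$.*

Every property that depends only on $f_1,\dots,f_n$ therefore has an unnested definition with fewer than $2^n$ conditionals. By (1) and (2), $\mathsf{Cause}$ and $\mathsf{Dep}$ need only the rows with $j\ge2$ and $s_1=1$. Their number is
$$\sum_{j=2}^n2^{j-2}=2^{n-1}-1.\tag{3}$$

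### 5.2 What One Conditional Can Detect

For a state $S=(C,V)$ and a valuation $W$, the set of *competitors* of $W$ is
$$\mathcal D_S(W)=\{W' : V\Delta W'\subseteq V\Delta W\text{ and }C[W]\subseteq C[W']\}.$$
Call $W$ a *witness* for $\alpha\mathrel{\Diamond\!\!\to}\beta$ at $S$ if some closest $\alpha$-state has valuation $W$ and satisfies $\beta$. The conditional is true iff it has a witness.

**Lemma 3.** *Let $S_1=(C_1,V)$ and $S_2=(C_2,V)$ be states. Suppose that $\alpha$ and $\beta$ contain no conditional and quote no member of $C_1\cup C_2$. If $W$ is a witness for $\alpha\mathrel{\Diamond\!\!\to}\beta$ at $S_1$ and $\mathcal D_{S_2}(W)\subseteq\mathcal D_{S_1}(W)$, then $W$ is a witness at $S_2$.*

**Example 3 (Hidden order).** Take $V=\emptyset$ and the equations
$$x_j\leftrightarrow(u\vee x_1\vee\dots\vee x_{j-1}),\qquad 1\le j\le n.$$
Order $\Sigma=\{u,x_1,\dots,x_n\}$ as written, and let $\emptyset\ne W'\subsetneq W\subseteq\Sigma$. Every member of $W$ after the first satisfies its equation in $W$. If $\min W\in W'$, then any member of $W\setminus W'$ violates its equation in $W'$. Otherwise $\min W'$ does. In both cases $W'$ is not a competitor of $W$.

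So the competitors of an arbitrary $W$ are the sets $W'\subseteq W$ for which $W'\cap\Sigma$ is $\emptyset$ or $W\cap\Sigma$. This description does not involve the order. By Lemma 3, the $n!$ states obtained by permuting the $x_j$ agree on every unnested formula that quotes none of their equations. Yet, for $i\neq j$, the literal $\neg x_i$ is an actual cause of $\neg x_j$ exactly when $x_i$ comes before $x_j$.

### 5.3 Lower Bounds

**Theorem 1.** *For every signature $\sigma$ with $n\ge2$, the least number of conditionals in an unnested formula defining $\mathsf{Dep}$ on $\mathbf K(\sigma)$ is exactly $2^{n-1}-1$.*

The proof builds a sequence of $2^{n-1}$ models in which the outcome of flipping $x_1$ counts upwards in binary. The last bit changes at every step. The models are chosen so that sets of competitors only shrink along the sequence. By Lemma 3, each conditional then changes its truth value at most once.

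That sequence is of no use for $\mathsf{Cause}$, which by (1) is monotone in the functions $f_j$. A different construction gives almost the same bound.

**Theorem 2.** *For every signature $\sigma$ with $n\ge4$, the least number $m$ of conditionals in an unnested formula defining $\mathsf{Cause}$ on $\mathbf K(\sigma)$ satisfies*
$$2^{n-4}\le m\le2^{n-1}-1.$$

Here $n-4$ variables form an address, and each address selects one of three mechanisms for the last three variables. One mechanism transmits the causal influence and the other two are decoys. Every witness provided by the transmitting mechanism is also provided by one of the decoys. We distribute the decoys at random and plant the transmitting mechanism at a random address. A conditional that responds to few addresses will probably miss it. A conditional that responds to many is probably true already because of a decoy.

The bounds do not come from very long equations, or from the choice among Halpern–Pearl definitions.

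**Corollary 1.** *Let $\sigma$ be a signature with $n\ge4$.*

1. *There is an absolute constant $c$ such that an unnested definition of $\mathsf{Cause}$ or $\mathsf{Dep}$ has length at least $2^{n-4}$, even if it need only be correct on the states of $\mathbf K(\sigma)$ whose equations have length at most $c(n^2+|U|)$.*
2. *If $\mathsf{Cause}$ is read according to the original or the updated Halpern–Pearl definition (see [8]), the least number of conditionals in an unnested definition on $\mathbf K(\sigma)$ lies between $2^{n-4}$ and $2^n$.*

## 6 Nested Definitions

Nesting allows one conditional to choose a pattern while others read the rows that this pattern selects. Take atoms $p_1,q_1,\dots,p_n,q_n,r$ outside $U\cup V\cup\{x_1,\dots,x_n\}$. A pattern $y$ is stored as
$$R_y=\{p_i:y_i=1\}\cup\{q_i:y_i=0\}.$$
Put $\mathsf{ok}=\bigwedge_i(p_i\leftrightarrow\neg q_i)$ and
$$T_j=\Big(\neg\mathsf{ok}\vee\big(\eta\wedge\textstyle\bigwedge_{i<j}(\ell_i\leftrightarrow p_i)\wedge(\ell_j\to\bigwedge_{i>j}\ell_i)\big)\Big)\mathrel{\Diamond\!\!\to}(\mathsf{ok}\wedge\ell_j).$$
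This is $\mathsf{Row}$ applied to the stored pattern. The disjunct $\neg\mathsf{ok}$ protects that pattern. Storing a different one changes both atoms of some pair, and changing just one of them is closer.

One difficulty remains. A closest state may contain new laws, and these can make $T_j$ true when $f_j(y_{<j})=0$. We therefore let each failure of $T_j$ produce a closer state that defeats the chosen pattern. For a propositional formula $\chi$ over $p_1,\dots,p_n$ and sets $I,J\subseteq\{1,\dots,n\}$, define
$$\mathsf{Find}(\chi,I,J)=\Big(\mathsf{ok}\wedge\chi\wedge\big(r\vee\textstyle\bigvee_{j\in I}(p_j\wedge\neg T_j)\big)\Big)\mathrel{\Diamond\!\!\to}\Big(r\wedge\textstyle\bigwedge_{j\in J}(p_j\vee\neg T_j)\Big).$$

**Lemma 4.** *A state of $\mathbf K(\sigma)$ satisfies $\mathsf{Find}(\chi,I,J)$ iff there is a pattern $y$ such that $R_y\models\chi$, $\ y_j\le f_j(y_{<j})$ for all $j\in I$, and $y_j\ge f_j(y_{<j})$ for all $j\in J$.*

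**Theorem 3.** *Let $\sigma$ be a signature with $n\ge2$. The following hold on $\mathbf K(\sigma)$, using $2n+1$ auxiliary atoms.*

1. *Each of $\mathsf{Cause}$ and $\mathsf{Dep}$ is defined by a $\triangle$-free formula of depth two, with $n$ conditionals and length $O(n(n+|U|))$.*
2. *For all $\lambda,\omega$ as in Definition 4, "$\lambda$ is an actual cause of $\omega$" is defined by a $\triangle$-free formula of depth at most two, with at most $2n+1$ conditionals and length polynomial in $n+|U|+|\omega|$.*

Together with Theorem 2, this shows that two is the least depth at which actual cause has definitions of polynomial length on the classes $\mathbf K(\sigma)$.

## 7 Conclusion

In the semantics of [1], actual cause on acyclic models can be defined without interventions, provided that the causal order is supplied. Unnested definitions then need $\Theta(2^n)$ conditionals in the worst case, already for a single-literal cause. At depth two, linearly many suffice.

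The lower bounds have two limits. First, they concern formulas chosen independently of the equations. An antecedent that lists $\triangle\epsilon_2,\dots,\triangle\epsilon_n$ can express $\mathsf{Dep}$ directly, although it does so by spelling out the intervention. Second, the hard models have variables with many parents, and this is unavoidable. If a causal graph with at most $k$ endogenous parents per variable is given, Lemma 2 reads all the functions $f_j$ with at most $n2^k$ conditionals.

We leave open the exact constant in Theorem 2. We also do not know whether polynomial length is possible at depth two when conditionals may be nested only in consequents.

# Appendices

## A Actual Cause and the Causal Order

### A.1 Proof of Lemma 1

Let $y$ be the outcome of an intervention as in Definition 4. Each $j\notin L$ has $y_j=0$ or $y_j=f_j(y_{<j})$, so the inequalities hold.

Conversely, suppose that $y$ satisfies them. Set the variables of $\lambda$ according to $y$, and hold at its actual value every other variable with $y_j=0$. The remaining variables have $y_j=1=f_j(y_{<j})$, so the outcome is $y$. ∎

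### A.2 Proof of Proposition 1

Choose a minimal $s$ with $f_j(s)=1$. Then $s\ne0$, so $s_i=1$ for some $i<j$. Extend $s$ to a pattern $y$ by solving equations $j,\dots,n$. The state $(C[V_y],V_y)$ satisfies $\ell_j\wedge\eta$ and $\ell_i$.

Consider an $(\ell_j\wedge\eta)$-state that is at least as close. It keeps $\epsilon_j,\dots,\epsilon_n$, and its valuation is $V_{y'}$ for some $y'\le y$ with $y'_j=1$. Thus $f_j(y'_{<j})=1$, and minimality gives $y'_{<j}=s$. The later equations give $y'=y$, so this state is not strictly closer.

Hence $\Phi(\neg\ell_j,\neg\ell_i)$ holds. However, setting $x_j$ and holding other variables at their actual values never flips a variable before $x_j$. So $\neg\ell_j$ is not a but-condition for $\neg\ell_i$. ∎

### A.3 Proof of Proposition 2

Let $Q$ be the finite set of formulas quoted by a proposed definition. For a state $T=(H,W)$, define $T^*=(H^*,W)$ by adding to $H$ every formula outside $Q$ that is equivalent to a member of $H\setminus Q$ or to a literal true in $W$. Call $T$ *saturated* if $T=T^*$. The state $T^*$ is saturated, and it is at least as close as $T$ to any state.

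We show by induction that, for every $T$, the states $T$ and $T^*$ agree on all formulas that quote only members of $Q$. The only case needing an argument is $\alpha\mathrel{\Diamond\!\!\to}\beta$.

By the induction hypothesis, saturation preserves $\alpha$ and $\beta$. So the conditional holds at a state iff some saturated $(\alpha\wedge\beta)$-state has no strictly closer saturated $\alpha$-state. It therefore suffices to show that $T$ and $T^*$ order the saturated states in the same way.

Let $(H_1,W_1)$ and $(H_2,W_2)$ be saturated, with $W\Delta W_2\subseteq W\Delta W_1$. We must show
$$H\cap H_1\subseteq H_2\iff H^*\cap H_1\subseteq H_2.$$
The right side clearly implies the left. Assume the left side, and let $\gamma\in(H^*\setminus H)\cap H_1$. Then $\gamma\notin Q$, and there are two cases.

- Suppose $\gamma$ is equivalent to some $\gamma'\in H\setminus Q$. Saturation gives $\gamma'\in H_1$. Hence $\gamma'\in H_2$, and saturation gives $\gamma\in H_2$.
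- Suppose $\gamma$ is equivalent to a literal true in $W$. That literal is true in $W_1$, since $\gamma\in H_1$. It is then true in $W_2$, so $\gamma\in H_2$.

This completes the induction.

Now take $S_1=(\{x\leftrightarrow\bot,\ x'\leftrightarrow x\},\emptyset)$ and $S_2=(\{x'\leftrightarrow\bot,\ x\leftrightarrow x'\},\emptyset)$. Add double negations to the right-hand sides until no equation lies in $Q$. Then $S_1^*=S_2^*$, so the proposed definition has the same value at $S_1$ and $S_2$. But $\neg x$ is an actual cause of $\neg x'$ at $S_1$ and not at $S_2$. ∎

## B Unnested Definitions

### B.1 Proof of Lemma 2

Let $y=s1\cdots1$.

Suppose $f_j(s)=1$. The state $(C[V_y],V_y)$ satisfies the antecedent and $\ell_j$, and its base contains $\epsilon_j$. An antecedent state that is at least as close also keeps $\epsilon_j$. As it satisfies $\eta\wedge\widehat s$, it flips $x_j$, and so it flips all later variables. Its valuation is therefore $V_y$, and it is not strictly closer. Thus $\mathsf{Row}(s)$ holds.

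Suppose $f_j(s)=0$. Extend $s$ to a pattern $z$ by solving equations $j,\dots,n$. Then $z_j=0$, $z\le y$ and $C[V_y]\subseteq C[V_z]$. Every state satisfying the antecedent and $\ell_j$ satisfies $\eta$ and has pattern $y$. The antecedent state $(C[V_z],V_z)$ is strictly closer than any such state. Thus $\mathsf{Row}(s)$ fails. ∎

### B.2 Proof of Lemma 3

Let $Q$ be the set of formulas quoted in $\alpha$ or $\beta$. The truth values of $\alpha$ and $\beta$ at a state depend only on its valuation and on the part of its base that lies in $Q$.

Let $(H,W)$ be a closest $\alpha$-state to $S_1$ that satisfies $\beta$. Then
$$T=\big((H\cap Q)\cup C_2[W],\,W\big)$$
satisfies $\alpha\wedge\beta$. Suppose that an $\alpha$-state $(H',W')$ is strictly closer to $S_2$ than $T$. Then
$$C_2[W]\subseteq C_2\cap H'\subseteq C_2[W']\qquad\text{and}\qquad V\Delta W'\subseteq V\Delta W.$$
We have $W'\ne W$, since otherwise all these inclusions would be equalities. Also $W'\in\mathcal D_{S_2}(W)\subseteq\mathcal D_{S_1}(W)$, so
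$$C_1\cap H\subseteq C_1[W]\subseteq C_1[W'].$$
Hence $\big((H'\cap Q)\cup C_1[W'],\,W'\big)$ is an $\alpha$-state strictly closer to $S_1$ than $(H,W)$. This is a contradiction. ∎

### B.3 Some Preliminaries

Fix a signature and an unnested formula $\varphi$. We specify states by giving functions $f_2,\dots,f_n$ that vanish at $0$, and we turn these functions into equations as follows.

- The equation $\epsilon_1$ is any equation for $x_1$ over $U$ that is true in $V$. It is the same in all states considered.
- For $j\ge2$, a valuation with pattern $y$ satisfies $\epsilon_j$ iff $y_j=f_j(y_{<j})$, whatever its exogenous values.
- We add tautological conjuncts so that each $\omega_j$ mentions all of $U\cup\{x_1,\dots,x_{j-1}\}$, and so that $\varphi$ quotes no equation.

These states belong to $\mathbf K(\sigma)$. Outside its conditionals, all atoms and $\triangle$-formulas of $\varphi$ have the same values at all of them. So if $\varphi$ distinguishes two of these states, then one of its conditionals does.

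For such a state $S$, put
$$\mathrm{Br}_S(y)=\{j\ge2:y_j\ne f_j(y_{<j})\},\qquad D_S(y)=\{y'\le y:\mathrm{Br}_S(y')\subseteq\mathrm{Br}_S(y)\}.$$
Let $W,W'$ have patterns $y,y'$. Then $W'\in\mathcal D_S(W)$ iff three conditions hold: $V\Delta W'\subseteq V\Delta W$; $W'$ satisfies $\epsilon_1$ if $W$ does; and $y'\in D_S(y)$. Only the last condition depends on $S$. So Lemma 3 gives the following rule for every conditional of $\varphi$.

> **(T)** If $D_{S_2}(y)\subseteq D_{S_1}(y)$, then every witness at $S_1$ with pattern $y$ is a witness at $S_2$.

### B.4 Proof of Theorem 1

The upper bound is (3). For the lower bound, let $\varphi$ be an unnested definition of $\mathsf{Dep}$.

For each pattern $a$ with $a_1=1$, define a state $S_a$ by
$$f^a_j(s)=1\iff s_1=1\ \text{ and }\ s1\le_{\mathrm{lex}}a_{\le j}\qquad(2\le j\le n).$$
Since $f_j^a(a_{<j})=a_j$, the outcome of flipping $x_1$ is $a$. So $\mathsf{Dep}$ holds at $S_a$ iff $a_n=1$. Moreover, $a\le_{\mathrm{lex}}b$ implies $f_j^a\le f_j^b$ pointwise.

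**Claim.** *If $a\le_{\mathrm{lex}}b$, then $D_{S_b}(y)\subseteq D_{S_a}(y)$ for every $y$.*

Fix $y'\le y$. It suffices to show that the condition $y'\in D_{S_a}(y)$ either is independent of $a$, or says that $f^a_j(s)=0$ for a list of pairs $(j,s)$ that depends only on $y$ and $y'$. There are three cases.

*Case 1: $y'=y$ or $y_1=0$.* The condition is independent of $a$.

*Case 2: $y'_1=0$ and $y_1=1$.* Here $\mathrm{Br}(y')=\{j\ge2:y'_j=1\}$, and each such $j$ has $y_j=1$. The condition says that $f_j^a(y_{<j})=0$ for all these $j$.

*Case 3: $y'_1=y_1=1$ and $y'\ne y$.* Let $i$ be the first position at which they differ, so that $y'_i=0$ and $y_i=1$. The sets $\mathrm{Br}(y')$ and $\mathrm{Br}(y)$ agree below $i$.

If $f_i^a(y_{<i})=1$, then $i\in\mathrm{Br}(y')\setminus\mathrm{Br}(y)$ and the condition fails.

If $f_i^a(y_{<i})=0$, then $i\notin\mathrm{Br}(y')$ and $y_{\le i}>_{\mathrm{lex}}a_{\le i}$. For every $j>i$ we then have $f_j^a(y_{<j})=0$, so $j\notin\mathrm{Br}(y)$ iff $y_j=0$. For such a $j$, also $y'_j=0$.

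The condition is therefore equivalent to
$$f_i^a(y_{<i})=0\quad\text{and}\quad f_j^a(y'_{<j})=0\ \text{ for all }j>i\text{ with }y_j=0.$$
This proves the claim.

List the $2^{n-1}$ states $S_a$ in lexicographic order. By the claim and (T), a conditional of $\varphi$ that becomes true stays true, so it changes its value at most once. The formula $\varphi$ changes its value at each of the $2^{n-1}-1$ steps. It therefore has at least that many conditionals. ∎

### B.5 Proof of Theorem 2

The upper bound is (3). For the lower bound, let $\varphi$ be an unnested definition of $\mathsf{Cause}$ with $m$ conditionals, and put $N=2^{n-4}$.

**The states.** Write a pattern as $y=(y_1,s,t)$, with an *address* $s\in\{0,1\}^{n-4}$ and a *tail* $t=t_1t_2t_3$. Each address variable copies $y_1$, that is, $f_j(y_{<j})=y_1$ for $2\le j\le n-3$. The tail follows one of four *modes*:

| Mode | function for $t_1$ | function for $t_2$ | function for $t_3$ |
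|---|---|---|---|
| $\mathsf O$ | $0$ | $t_1$ | $t_1\vee t_2$ |
| $\mathsf A$ | $0$ | $\neg t_1$ | $t_1\wedge\neg t_2$ |
| $\mathsf B$ | $1$ | $1$ | $0$ |
| $\star$ | $1$ | $\neg t_1$ | $t_1\wedge\neg t_2$ |

A map $\mu$ from addresses to $\{\mathsf A,\mathsf B,\star\}$ defines a state $S_\mu$. Its tail uses mode $\mathsf O$ when $y_1=0$, and mode $\mu(s)$ when $y_1=1$. All its functions vanish at $0$.

In (1), every address is allowed. A tail with $t_3=1$ is impossible in mode $\mathsf B$. In mode $\mathsf A$ it requires $t_1=1$, which is impossible. In mode $\star$ the tail $101$ is allowed. Hence
$$\mathsf{Cause}\text{ holds at }S_\mu\iff\mu\text{ takes the value }\star.\tag{4}$$

**The competitors.** Let $b_M(t)$ be the set of tail positions whose equations $t$ violates in mode $M$. Writing sets as strings of digits, we have:

| $t$ | $b_{\mathsf O}$ | $b_{\mathsf A}$ | $b_{\mathsf B}$ | $b_\star$ |
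|---|---|---|---|---|
| 000 | ∅ | 2 | 12 | 12 |
| 001 | 3 | 23 | 123 | 123 |
| 010 | 23 | ∅ | 1 | 1 |
| 011 | 2 | 3 | 13 | 13 |
| 100 | 123 | 13 | 2 | 3 |
| 101 | 12 | 1 | 23 | ∅ |
| 110 | 13 | 12 | ∅ | 2 |
| 111 | 1 | 123 | 3 | 23 |

Define
$$d_M(t)=\{t'\le t:b_M(t')\subseteq b_M(t)\},\qquad e_M(t)=\{t'\le t:b_{\mathsf O}(t')\subseteq b_M(t)\}.$$

If $y_1=0$, then $D_{S_\mu}(y)$ does not depend on $\mu$.

Now let $y=(1,s,t)$ and $y'=(y'_1,s',t')\in D_{S_\mu}(y)$. At each address position where $s$ is $1$, the equation holds in $y$, so it holds in $y'$. This forces $s'=s$ if $y'_1=1$, and $s'=0$ if $y'_1=0$. In these two cases the address equations impose no further condition. So
$$D_{S_\mu}(1,s,t)=\{(1,s,t'):t'\in d_{\mu(s)}(t)\}\cup\{(0,0,t'):t'\in e_{\mu(s)}(t)\}.\tag{5}$$

**Claim.** *For every $t$ there is $M\in\{\mathsf A,\mathsf B\}$ with $d_M(t)\subseteq d_\star(t)$ and $e_M(t)\subseteq e_\star(t)$.*

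We always have $t\in d_\star(t)$ and $000\in e_\star(t)$. The table gives the following cases.

- If $t_1=0$, take $\mathsf B$. The columns $b_{\mathsf B}$ and $b_\star$ agree on all $t'\le t$.
- If $t$ is $100$ or $110$, take $\mathsf B$. Then $d_{\mathsf B}(t)=\{t\}$ and $e_{\mathsf B}(t)=\{000\}$.
- If $t=101$, take $\mathsf A$. Then $d_{\mathsf A}(t)=\{t\}$ and $e_{\mathsf A}(t)=\{000\}$.
- If $t=111$, take $\mathsf B$. Then $d_{\mathsf B}(t)=\{110,111\}$ and $e_{\mathsf B}(t)=\{000,001\}$. Both $b_\star(110)$ and $b_{\mathsf O}(001)$ are contained in $b_\star(111)$.

This proves the claim.

**One conditional.** Fix a conditional of $\varphi$. If at some $S_\mu$ it has a witness with $y_1=0$, then by (T) it is true at every $S_\mu$ and distinguishes none of them. Assume that it has no such witness.

Say that an address $s$ *fires in mode $M$* if the conditional has a witness with a pattern $(1,s,t)$ at some state $S_\mu$ with $\mu(s)=M$. By (5) and (T), the same valuation is then a witness at every such state. This has two consequences, of which the second also uses the claim.

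(i) The conditional holds at $S_\mu$ iff some address $s$ fires in mode $\mu(s)$.

(ii) An address that fires in mode $\star$ also fires in mode $\mathsf A$ or in mode $\mathsf B$.

**A random pair of states.** Choose $c_0\in\{0,1\}$ and $c,s^*\in\{0,1\}^{n-4}$ uniformly and independently. Let $\mu(s)=\mathsf A$ if $c_0+c\cdot s$ is even, and $\mu(s)=\mathsf B$ otherwise. The values $\mu(s)$ are uniform and pairwise independent. Let $\mu^*$ agree with $\mu$, except that $\mu^*(s^*)=\star$.

We show that the fixed conditional distinguishes $S_\mu$ from $S_{\mu^*}$ with probability at most $1/N$.

Let $G$ be the set of addresses that fire in some mode. We may assume $G\ne\emptyset$. By (ii), for each $s\in G$ we can fix a mode $M_s\in\{\mathsf A,\mathsf B\}$ in which $s$ fires. By (i), the conditional can distinguish the two states only if $s^*\in G$ and $X=0$, where
$$X=|\{s\in G\setminus\{s^*\}:\mu(s)=M_s\}|.$$
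Condition on a value of $s^*$ in $G$, and put $k=|G|-1$. Pairwise independence gives $\mathbb E X=k/2$ and $\mathbb E X^2=k(k+1)/4$. For $k\ge1$, the Cauchy–Schwarz inequality yields
$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac{k}{k+1}.$$
Thus $\Pr[X=0]\le1/|G|$, and this also holds when $k=0$. The probability of distinguishing the two states is at most
$$\frac{|G|}{N}\cdot\frac1{|G|}=\frac1N.$$

By the union bound, $\varphi$ distinguishes $S_\mu$ from $S_{\mu^*}$ with probability at most $m/N$. By (4), it always distinguishes them. Hence $m\ge N$. ∎

### B.6 Proof of Corollary 1

*Part 1.* Suppose that an unnested formula $\varphi$ has length less than $2^{n-4}$. We check that the states used against it can be given short equations.

The functions in B.4 are comparisons with a constant, and they have formulas of length $O(n)$. The states $S_\mu$ and $S_{\mu^*}$ in the last step of B.5 use a parity and an equality test. Their functions have formulas of length $O(n^2)$, by balanced recursion for the parity. We can take $\omega_1$ to be constant. Mentioning all the required atoms costs a further $O(n+|U|)$ symbols.

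Appending $n$ conjuncts, each either $\top$ or $\neg\neg\top$, gives $2^n$ distinct equivalent versions of any equation. The formula $\varphi$ cannot quote them all. So both proofs can be carried out with equations of length $O(n^2+|U|)$. If $\varphi$ were correct on these states, it would have at least $2^{n-4}$ conditionals, which is impossible.

*Part 2.* Both versions of the property depend only on $f_1,\dots,f_n$, so Lemma 2 gives the upper bound. For the lower bound, it suffices to check (4) for them.

By [8, Theorem 2.3], a conjunct of a cause under the modified definition is a cause under the original and updated definitions. This covers the states in which $\star$ occurs.

Conversely, clause AC2 of either definition requires in particular an intervention on variables other than $x_1$ with two properties:

- with $x_1$ at its actual value, $x_n$ has its actual value;
- with $x_1$ flipped, $x_n$ is flipped.

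Such an intervention cannot set $x_n$. It cannot set $t_1$ to $1$, since mode $\mathsf O$ would then flip $x_n$. Now suppose that $\star$ does not occur, and flip $x_1$. In mode $\mathsf A$ we get $t_1=0$ and hence $t_3=0$. In mode $\mathsf B$ we get $t_3=0$ directly. So no such intervention exists. ∎

## C Nested Definitions

### C.1 Proof of Lemma 4

Let $S=(C,V)\in\mathbf K(\sigma)$. A valuation that satisfies $\mathsf{ok}$ *stores* the unique pattern $y$ for which it contains $R_y$.

**Claim.** *Let $W$ be $V\cup R_y$ or $V\cup R_y\cup\{r\}$.*

*(a) If $f_j(y_{<j})=1$, then $T_j$ holds at every state $(H,W)$ with $H\supseteq C$.*

*(b) If $f_j(y_{<j})=0$, then $T_j$ fails at $(C,W)$.*

For (a), obtain $F$ from $W$ by changing the endogenous pattern to $y_{<j}1\cdots1$. The state $(H[F],F)$ satisfies the antecedent and the consequent of $T_j$, and $\epsilon_j\in H[F]$.

Take an antecedent state that is at least as close to $(H,W)$. Its valuation differs from $W$ only on endogenous atoms. So it stores $y$ and satisfies the second disjunct of the antecedent. It keeps $\epsilon_j$, so it flips $x_j$, and hence all later variables. Its valuation is therefore $F$, and it is not strictly closer. This proves (a).

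For (b), let $(H',W')$ satisfy the antecedent and the consequent of $T_j$. We find an antecedent state strictly closer to $(C,W)$.

If $W'$ stores a pattern other than $y$, it differs from $W$ on both $p_i$ and $q_i$ for some $i$. Then $(C,W\Delta\{p_i\})$ satisfies $\neg\mathsf{ok}$ and is strictly closer.

Otherwise $W'$ satisfies $\eta$ and has pattern $y_{<j}1\cdots1$. Extend $y_{<j}$ to a pattern $z$ by solving equations $j,\dots,n$, and obtain $W''$ from $W$ by changing the endogenous pattern to $z$. Then $z_j=0$, so $(C[W''],W'')$ satisfies the antecedent. It is strictly closer, because $C[W']\subseteq C[W'']$ and $W\Delta W''\subsetneq W\Delta W'$. This proves (b).

We now prove the lemma. Write $P_y=(C,\,V\cup R_y\cup\{r\})$. If $R_y\models\chi$, this state satisfies the antecedent of $\mathsf{Find}(\chi,I,J)$.

Suppose that $y$ meets the conditions of the lemma. By (b), $P_y$ also satisfies the consequent. A strictly closer antecedent state must keep all of $C$. Since it satisfies $\mathsf{ok}$, its valuation must be $V\cup R_y$. It must then satisfy $p_j\wedge\neg T_j$ for some $j\in I$. But $y_j=1$ implies $f_j(y_{<j})=1$, so this contradicts (a). Hence $P_y$ is closest and $\mathsf{Find}(\chi,I,J)$ holds.

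Conversely, let $(H,W)$ be a closest antecedent state that satisfies the consequent, and let $y$ be the pattern it stores. Then $R_y\models\chi$ and $r\in W$, so $P_y$ is an antecedent state that is at least as close. It follows that $H\supseteq C$ and $W=V\cup R_y\cup\{r\}$.

- Suppose $j\in I$, $y_j=1$ and $f_j(y_{<j})=0$. By (b), $(C,V\cup R_y)$ is a strictly closer antecedent state, a contradiction.
- Suppose $j\in J$, $y_j=0$ and $f_j(y_{<j})=1$. By (a), $T_j$ holds at $(H,W)$, so the consequent fails there, a contradiction.

Thus $y$ meets the conditions. ∎

### C.2 Proof of Theorem 3

*Part 1.* Let $I=\{2,\dots,n\}$. By (1), (2) and Lemma 4, the formulas
$$\mathsf{Find}(p_1\wedge p_n,\,I,\,\emptyset)\qquad\text{and}\qquad\mathsf{Find}(p_1\wedge p_n,\,I,\,I)$$
define $\mathsf{Cause}$ and $\mathsf{Dep}$ respectively. Each has one outer conditional and the $n-1$ inner conditionals $T_2,\dots,T_n$. Every $T_j$ has length $O(n+|U|)$ and occurs at most twice.

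*Part 2.* Obtain $\omega^\circ$ from $\omega$ by replacing each exogenous atom by its truth value in $V$, and each $x_i$ by $p_i$ if $x_i\notin V$ and by $\neg p_i$ otherwise. Then $R_y\models\omega^\circ$ iff $V_y\models\omega$.

Let $L$ be the set of indices of the variables of $\lambda$, and let $I=\{1,\dots,n\}\setminus L$. By Lemma 1, adding variables to a but-condition gives a but-condition. So minimality need only be tested by removing one literal at a time. By Lemmas 1 and 4, the formula
$$\lambda\wedge\omega\wedge\mathsf{Find}(\neg\omega^\circ,I,\emptyset)\wedge\bigwedge_{i\in L}\neg\,\mathsf{Find}(\neg\omega^\circ,I\cup\{i\},\emptyset)$$
defines "$\lambda$ is an actual cause of $\omega$". It has $|L|+1\le n+1$ outer conditionals, each of length $O(n(n+|U|)+|\omega|)$, and its inner conditionals are among $T_1,\dots,T_n$. ∎
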